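# The Limits of Additive Modifications in Block Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block elimination with additive modifications (BEAM) replaces pivoting by a block-diagonal perturbation of relative norm at most $\hat\tau<1$. For a matrix of order $n$ with $n_t$ diagonal blocks, Lindquist, Luszczek, and Dongarra bound the resulting growth factor and condition number by roughly $\hat\tau^{-n}$. We determine how far these exponents can be lowered by any choice of modification, for real matrices in exact arithmetic. For every pattern of modifiable blocks that contains the diagonal, the best possible worst-case growth lies between $\frac12(1-\hat\tau)^2\hat\tau^{-\gamma}$ and $(480n_t^{9/2}/\hat\tau)^{\gamma}$. Here $\gamma$ is an explicit integer that measures how slowly the pattern expands. A permutation matrix forces the lower bound. For block-diagonal modifications, $\gamma=n_t-1$ whatever the block sizes, and the optimal exponent for the condition number is $n_t$. BEAM's own rule can miss the optimal growth exponent. A random modification attains both exponents, with a polynomial in $n$ in place of the one in $n_t$. Finally, for equal block sizes, a growth exponent of at most $2h$ requires $\Omega(n_t^{1+1/h})$ modifiable blocks, which is sharp up to a logarithm.

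**Key words.** Block LU, growth factor, additive modifications, distance to singularity

**MSC codes.** 15A23, 65F05, 65F35

## 1. Introduction

Row exchanges are an expensive part of distributed LU factorization. BEAM [8] avoids them by raising the small singular values of each pivot block to a tolerance. Lindquist, Luszczek, and Dongarra [9] bounded the growth and conditioning of the modified matrix. Their upper bounds have an exponent close to the matrix order, while their example of large growth has an exponent close to the number of blocks. Both results concern one greedy rule. They leave open how much growth is due to that rule, and how much is forced by modifying only the diagonal blocks.

We answer this question for every pattern of modifiable blocks that contains the diagonal. Section 1.1 describes the setting, and Section 1.2 defines the depth of a pattern and states the main bounds. Section 2 constructs matrices that defeat every modification.

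The remaining sections show that these examples have the right exponent. Section 3 bounds the condition number by a power of the reciprocal distance to singularity within a pattern. Section 4 gives deterministic and random modifications that make this distance large for all leading submatrices at once. Section 5 determines how many blocks must be modifiable to reach a given exponent.

### 1.1. Additive modifications

All matrices are real, arithmetic is exact, and $\|\cdot\|$ and $\kappa$ are the spectral norm and condition number. Rows and columns are partitioned alike into $n_t\ge2$ blocks of sizes $b_1,\dots,b_{n_t}$. We write $B_{ij}$ for a block of $B$, and $B_{[k]}$ for its leading $k\times k$ blocks. Let $B^{(1)}=B$, and let $B^{(k+1)}$ be the Schur complement of $B_{[k]}$ in $B$. The block growth factor of [9] is

$$\mathrm P(B)=\max_{1\le k\le n_t}\|B^{(k)}\|/\|B\|.$$

It is taken to be infinite if some $B_{[k]}$ with $k<n_t$ is singular.

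Given $A\ne0$ and $0<\hat\tau<1$, put $\tau=\hat\tau\|A\|$. BEAM factors $\widetilde A=A+E$, where $E$ is block diagonal and $\|E\|\le\tau$. By [9, Thm. 3.2],

$$\kappa(\widetilde A)\le(1+\hat\tau)^n\hat\tau^{-n}.\tag{1.1}$$

The same theorem yields a growth bound with exponent $n-b_{n_t}$. In the other direction, BEAM has max-norm growth $\tau^{1-n_t}$ on a matrix of Zielke, provided that $\tau\le1/2$ and all blocks have size at least two [9, Thm. 3.3].

### 1.2. Patterns and their depth

A *pattern* $H$ is a set of block positions that contains every diagonal position. Let $\mathcal M_H$ be the space of matrices whose blocks outside $H$ vanish. A modification of $A$ is *admissible* if $E\in\mathcal M_H$ and $\|E\|\le\tau$. It may depend on all of $A$.

For a set $C$ of block indices, let

$$\dim C=\sum_{j\in C}b_j,\qquad N(C)=\{i:(i,j)\in H\text{ for some }j\in C\}.$$

A *chain* of length $\ell$ is a sequence $\emptyset\ne C_1\subseteq\dots\subseteq C_\ell$ such that

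$$\dim C_{l+1}>\dim N(C_l)\qquad(1\le l<\ell).$$

The *depth* $\nu(H)$ is the greatest length of a chain. Since $C\subseteq N(C)$, the depth is at most the number of diagonal blocks. Let $H_k$ be the restriction of $H$ to the leading $k\times k$ blocks, and set

$$\nu=\nu(H),\qquad\nu_k=\nu(H_k),\qquad\gamma=\max_{k<n_t}\nu_k.$$

Theorems 2.1 and 4.1 below show that, with $E$ ranging over admissible modifications,

$$\tfrac12(1-\hat\tau)^2\,\hat\tau^{-\gamma}\ \le\ \sup_{A\neq0}\inf_E\mathrm P(A+E)\ \le\ \bigl(480n_t^{9/2}/\hat\tau\bigr)^{\gamma},\tag{1.2}$$

$$(1-\hat\tau)\,\hat\tau^{-\nu}\ \le\ \sup_{A\neq0}\inf_E\kappa(A+E)\ \le\ \bigl(480n_t^{9/2}/\hat\tau\bigr)^{\nu}.\tag{1.3}$$

For the block-diagonal pattern, the sets $C_l=\{1,\dots,l\}$ form a chain. Hence $\gamma=n_t-1$ and $\nu=n_t$, and none of these four bounds depends on the block sizes.

## 2. Lower Bounds for Every Modification

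A nilpotent Jordan block remains very ill-conditioned under small diagonal perturbations. Tikhomirov uses a block shift in a similar way [16, Ex. 3.7]. We adapt the shift to an arbitrary pattern by routing it along a chain. The alternation between $E$ and a preimage under $A$ also appears in the Wong sequences of Ivanyos et al. [6].

**Theorem 2.1.** *For every pattern there exist the following matrices, independent of $\hat\tau\in(0,1)$.*

1. *A singular matrix $A$ with $\|A\|=1$ such that every admissible $E$ gives $\sigma_{\min}(A+E)\le\hat\tau^{\nu}$, and hence $\kappa(A+E)\ge(1-\hat\tau)\hat\tau^{-\nu}$.*
2. *A permutation matrix $A$ such that every admissible $E$ gives $\mathrm P(A+E)\ge\frac12(1-\hat\tau)^2\hat\tau^{-\gamma}$.*

*Proof.* Take a chain $C_1,\dots,C_\nu$. Let $R_l$ be the set of scalar row indices in the blocks $N(C_l)$, with $R_0=\emptyset$. By the chain condition, we can choose nested sets $J_1\subseteq\dots\subseteq J_\nu$ of scalar column indices such that $J_l$ lies in the blocks $C_l$ and $|J_l|=|R_{l-1}|+1$. Write $J_1=\{p\}$.

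The nested families $J_{l+1}\setminus\{p\}$ and $R_l$ have equal cardinalities. So there is a permutation matrix $\Pi$ that maps the coordinates $J_{l+1}\setminus\{p\}$ onto $R_l$ for every $l<\nu$. Let $\Pi e_p=e_q$, and set $A=\Pi-e_qe_p^T$.

Given an admissible $E$, define

$$x_1=e_p,\qquad x_{l+1}=-\Pi^TEx_l\quad(1\le l<\nu).$$

If $x_l$ is supported on $J_l$, then $Ex_l$ is supported on $R_l$, so $x_{l+1}$ is supported on $J_{l+1}\setminus\{p\}$. By induction this holds for all $l<\nu$. Thus $Ax_1=0$ and $Ax_{l+1}=-Ex_l$. The vector $x=\sum_lx_l$ has $p$th entry one, and

$$\|(A+E)x\|=\|Ex_\nu\|\le\hat\tau^\nu.$$

Since $\|A+E\|\ge1-\hat\tau$, this proves the first claim.

For the second, choose $k<n_t$ with $\nu_k=\gamma$. Apply the construction to $H_k$ to obtain $A_{[k]}$, of order $n'$ say. Complete it to a permutation matrix by placing ones at $(q,n'+1)$, at $(n'+1,p)$, and at $(i,i)$ for $i>n'+1$. The singular values of $\widetilde A=A+E$ lie in $[1-\hat\tau,1+\hat\tau]$. We may assume that $\mathrm P=\mathrm P(\widetilde A)$ is finite.

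Partition after block $k$. There is a unit vector $x$ such that

$$\widetilde A\begin{bmatrix}x\\0\end{bmatrix}=\begin{bmatrix}y_1\\y_2\end{bmatrix},\qquad\|y_1\|\le\hat\tau^\gamma.$$

The trailing part of $G=\widetilde A^{-1}$ is the inverse of $S=\widetilde A^{(k+1)}$. Multiplying the last equation by $G$ therefore gives $y_2=-SG_{21}y_1$. Using $\mathrm P\ge1$, we obtain

$$1-\hat\tau\le\|y_1\|+\|y_2\|\le\hat\tau^\gamma\Bigl(1+\mathrm P\,\frac{1+\hat\tau}{1-\hat\tau}\Bigr)\le\frac{2\mathrm P\hat\tau^\gamma}{1-\hat\tau}.\qquad\square$$

## 3. Distance to Singularity within a Pattern

In this section, $B$ is a nonsingular matrix with $m\ge1$ diagonal blocks, $G=B^{-1}$, and $\beta\ge\|B\|$. For a pattern $H$ on these blocks, define

$$d_H(B)=\inf\{\|\Delta\|:\Delta\in\mathcal M_H,\ B+\Delta\text{ is singular}\}.$$

The same formula gives zero for a singular matrix. For the full pattern, $d_H(B)=\sigma_{\min}(B)$.

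The closest earlier result is due to Rump [12, 13], who related the componentwise distance to singularity to a componentwise condition number. For a sparse pattern, that condition number can stay bounded while $\kappa(B)$ tends to infinity under diagonal scaling. We need a bound on $\kappa(B)$ itself.

### 3.1. Scaling the inverse

The first step is a block version of Rump's cycle argument [12], with the constant $6$ in place of his $3+2\sqrt2$. It also uses the classical scaling by path weights [4].

**Lemma 3.1.** *There are a number $\zeta$ with $1/(\sqrt m\,\beta)\le\zeta\le6/d_H(B)$, and positive weights $r_i,c_j$, such that*

$$\|G_{ji}\|\le c_j/r_i\quad\text{for all }i,j,\qquad c_j/r_i\le\zeta\quad\text{for }(i,j)\in H.\tag{3.1}$$

*Proof.* Call $(i_1,j_1),\dots,(i_\ell,j_\ell)\in H$ a *cycle* if the $i_s$ are distinct and the $j_s$ are distinct. Its *mean* is $(\prod_s\|G_{j_si_{s+1}}\|)^{1/\ell}$, with subscripts read cyclically. Let $\zeta$ be the largest mean.

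Each block row of $G$ has norm at least $1/\beta$, so it contains a block of norm at least $1/(\sqrt m\beta)$. Following such blocks until an index repeats gives a cycle of diagonal positions. Hence $\zeta\ge1/(\sqrt m\beta)$.

Form a directed graph with $m$ row vertices and $m$ column vertices. For $(i,j)\in H$, draw an arc of weight $1/\zeta$ from row $i$ to column $j$. For all $i,j$, draw an arc of weight $\|G_{ji}\|$ from column $j$ to row $i$. The weights around every directed cycle have product at most one. Let $r_i$ and $c_j$ be the largest products along walks that start at row $i$ and column $j$, counting the empty walk as one. These numbers are finite and positive, and they satisfy (3.1).

It remains to bound $\zeta$ from above. Take a cycle of mean $\zeta$. Choose unit vectors $u_s$ and $v_s$, supported on blocks $i_s$ and $j_s$, with $v_s^TGu_{s+1}=\|G_{j_si_{s+1}}\|$. The matrices $U=[u_1,\dots,u_\ell]$ and $V=[v_1,\dots,v_\ell]$ have orthonormal columns. Put

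$$W=\operatorname{diag}(r_{i_1},\dots,r_{i_\ell}),\qquad Z=\zeta^{-1}W^{-1}V^TGUW.$$

By (3.1), $|z_{st}|\le1$. The entries $z_{s,s+1}$ are nonnegative and have product one, so they all equal one.

Set $x_1=1/3$. For $s<\ell$, choose $x_{s+1}=\pm3^{-s-1}$ so that $x_{s+1}\sum_{t\le s}z_{st}x_t\ge0$. Then

$$|(Zx)_s|\ge3^{-s-1}-\sum_{t>s+1}3^{-t}\ge|x_s|/6\qquad(s<\ell).$$

Since $z_{\ell1}=1$, we also have $|(Zx)_\ell|\ge1/3-1/6\ge|x_\ell|/6$. So there is a diagonal $\Theta$ with $\|\Theta\|\le6$ and $(I+\Theta Z)x=0$.

The matrix $\Delta=\zeta^{-1}U\Theta V^T$ lies in $\mathcal M_H$ and has norm at most $6/\zeta$. Because $\Theta$ commutes with $W$,

$$\det(I+G\Delta)=\det(I+\zeta^{-1}\Theta V^TGU)=\det(I+\Theta Z)=0.$$

Therefore $d_H(B)\le6/\zeta$. $\square$

### 3.2. Condition number bounds

The weights in (3.1) can be spread over a very wide range. The key observation is that, once the weights are chosen optimally, their level sets form a chain. The depth then limits the spread.

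**Theorem 3.2.** *For every pattern $H$ on $m$ blocks, every nonsingular $B$, and every $\beta\ge\|B\|$,*

$$\beta\|B^{-1}\|\le\frac12\left(\frac{12\,m\,\beta}{d_H(B)}\right)^{\nu(H)}.$$

*Proof.* Let $G_{pq}$ be a block of largest norm, and fix $\zeta$ from Lemma 3.1. Among the weights that satisfy (3.1), minimize $c_p/r_q$. In logarithmic variables this is a feasible linear program whose objective is at least $\log\|G_{pq}\|$, so the minimum is attained.

Put $K=2m\beta$, so that $K\zeta>1$, and define

$$C(t)=\{j:c_j\ge t/K\},\qquad R(t)=\{i:r_i\ge t\}.$$

We claim that

$$\dim C(t)>\dim R(t)\qquad\text{whenever }r_q<t\le Kc_p.\tag{3.2}$$

Suppose that (3.2) fails at some $t$. Write $C,R$ for the two sets and $\bar C,\bar R$ for their complements. We have $p\in C$, $q\in\bar R$, and $\dim C\le\dim R$, so all four sets are nonempty.

Every block of $G_{\bar CR}$ has norm less than $1/K$. Thus $\|G_{\bar CR}\|\le m/K=1/(2\beta)$. Since $\sigma_{\min}(G)\ge1/\beta$, the matrix

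$$G'=\begin{bmatrix}G_{CR}&G_{C\bar R}\\0&G_{\bar C\bar R}\end{bmatrix}$$

is nonsingular, and its inverse has norm at most $2\beta$. Its first $\dim R$ columns are independent, which forces $\dim C=\dim R$. So $G'$ is block triangular with square diagonal blocks. If $X$ is the upper right block of its inverse, then

$$G_{C\bar R}=-G_{CR}\,X\,G_{\bar C\bar R},\qquad\|X\|\le2\beta.$$

For $j\in C$ and $i\in\bar R$, (3.1) gives

$$\|G_{jR}\|\le\sqrt m\,\frac{c_j}{t},\qquad\|G_{\bar Ci}\|<\sqrt m\,\frac{t}{Kr_i}.$$

Consequently,

$$\|G_{ji}\|<\frac{2m\beta}{K}\,\frac{c_j}{r_i}=\frac{c_j}{r_i}\qquad(j\in C,\ i\in\bar R).\tag{3.3}$$

Now multiply $c_j$ for $j\in C$, and $r_i$ for $i\in R$, by $1-\varepsilon$. The ratios $c_j/r_i$ change in only two cases.

- For $j\in C$ and $i\in\bar R$ they decrease. By (3.3), their lower constraints in (3.1) have slack.
- For $j\in\bar C$ and $i\in R$ they increase. Here $c_j/r_i<1/K<\zeta$, so their upper constraints have slack.

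For small $\varepsilon>0$, the new weights satisfy (3.1) and have a smaller value of $c_p/r_q$. This contradiction proves (3.2).

Let $t_l=Kc_p(K\zeta)^{1-l}$ and $C_l=C(t_l)$. These sets are nested, and $p\in C_1$. If $j\in C_l$ and $(i,j)\in H$, then $r_i\ge c_j/\zeta\ge t_{l+1}$. Hence $N(C_l)\subseteq R(t_{l+1})$.

Write $\nu=\nu(H)$. If $t_{\nu+1}>r_q$, then (3.2) makes $C_1,\dots,C_{\nu+1}$ a chain, which is impossible. So $t_{\nu+1}\le r_q$, that is, $Kc_p/r_q\le(K\zeta)^\nu$. Finally,

$$\beta\|G\|\le m\beta\|G_{pq}\|\le\frac K2\,\frac{c_p}{r_q}\le\frac12(K\zeta)^\nu,$$

and $K\zeta\le12m\beta/d_H(B)$ by Lemma 3.1. $\square$

Applying this to each leading submatrix bounds the growth.

**Corollary 3.3.** *Suppose that $\|\widetilde A\|\le2$ and that $d_{H_k}(\widetilde A_{[k]})\ge\delta$ for all $k\le n_t$, where $0<\delta\le1$. Then every $M\ge24n_t/\delta$ satisfies $\|\widetilde A_{[k]}^{-1}\|\le\frac14M^{\nu_k}$ for all $k$, and*

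$$\mathrm P(\widetilde A)\le M^{\gamma},\qquad\kappa(\widetilde A)\le M^{\nu}.\tag{3.4}$$

*Proof.* Theorem 3.2 with $\beta=2$ bounds the inverses, and hence $\kappa(\widetilde A)$. The formula for the Schur complement gives, as in [9, Thm. 2.2],

$$\mathrm P(\widetilde A)\le1+\max_{k<n_t}\|\widetilde A\|\,\|\widetilde A_{[k]}^{-1}\|\le1+\tfrac12M^\gamma\le M^\gamma.\qquad\square$$

## 4. Modifications with the Optimal Exponent

The greedy rule of BEAM does not always attain the exponent $\gamma$. Take block sizes $2,1,1$ and the orthogonal matrix

$$A=\begin{bmatrix}\hat\tau I&\sqrt{1-\hat\tau^2}\,I\\\sqrt{1-\hat\tau^2}\,J&-\hat\tau J\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

BEAM leaves the first pivot unchanged, and the Schur complement is $-J/\hat\tau$. It then replaces the zero pivot by $\pm\hat\tau$, so the last pivot has magnitude $\hat\tau^{-3}$. However, $\gamma=2$. We therefore need other rules.

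### 4.1. Deterministic modifications

We use a penalized form of the maximal volume principle [5]. A Frobenius-norm penalty charges a low-rank change the same amount however large the blocks are. This keeps the block sizes out of the constants.

We need two classical facts [1]. If a real polynomial $\phi$ of degree at most $d$ satisfies $|\phi|\le1$ on $[-1,1]$, then $|\phi(2)|\le T_d(2)\le4^d$ (Chebyshev), and $|\phi'|\le d^2$ on $[-1,1]$ (Markov).

**Theorem 4.1.** *For every pattern, every $A\ne0$, and every $\hat\tau\in(0,1)$, there is an admissible $E$ such that $\widetilde A=A+E$ satisfies (3.4) with*

$$M=480\,n_t^{9/2}/\hat\tau.$$

*Moreover, let $\mu_k$ be the number of singular values of $A_{[k]}$ below $2n_t^3\tau$. Then each block of this $E$ has rank at most $\sum_k\mu_k$. In particular, $E=0$ if there are no such singular values.*

*Proof.* Scale so that $\|A\|=1$ and $\tau=\hat\tau$. Put $m=n_t$ and $s=\tau/(4m)$. Let $\pi_H$ be the map that zeroes all blocks outside $H$. Define

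$$f(X)=\prod_{k=1}^m\det(A+X)_{[k]},$$

and let $F$ maximize $|f(X)|\exp(-\|X\|_F^2/(2s^2))$ over $\mathcal M_H$. The maximum exists because $f$ is a polynomial. It is positive because $f(2I)\ne0$.

Consider any $\Delta\in\mathcal M_H$ with $\|\Delta\|_F=1$ and rank at most $m$. The polynomial $\phi(t)=f(F+t\Delta)/f(F)$ has degree at most $m^2$, and $\phi(0)=1$. With $a=\operatorname{tr}(F^T\Delta)$, maximality gives

$$|\phi(t)|\le\exp\Bigl(\frac{2at+t^2}{2s^2}\Bigr)\qquad(t\in\mathbb R).\tag{4.1}$$

*Norm of $F$.* If $a>0$, then (4.1) gives $|\phi|\le\exp(-3a^2/(8s^2))$ on $[-3a/2,-a/2]$. Mapping this interval to $[-1,1]$ sends $0$ to $2$. Chebyshev's inequality yields

$$1\le4^{m^2}\exp(-3a^2/(8s^2)),$$

so $a\le2ms=\tau/2$.

Choose unit vectors with $y^TFx=\|F\|$. The matrix $\pi_H(yx^T)$ has Frobenius norm at most one, and each of its $m$ block columns has rank at most one. Its trace inner product with $F$ is $\|F\|$. If $F\ne0$, we may normalize it and use it as $\Delta$. Hence $\|F\|\le\tau/2$.

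*Distance to singularity.* Suppose that $D\in\mathcal M_{H_k}$ and that $(A+F)_{[k]}+D$ has a null vector $x\neq0$. For each $j$, multiply block column $j$ of $D$ on the right by the orthogonal projector onto the span of $x_j$. The result $D'\in\mathcal M_{H_k}$ satisfies $D'x=Dx$ and has rank at most $m$. Moreover,

$$0<t_0:=\|D'\|_F\le\sqrt m\,\|D\|.$$

Take $\Delta=D'/t_0$, padded with zeros. Then $\phi(t_0)=0$.

Define the polynomial $Q$ by $Q(t^2)=\phi(t)\phi(-t)$. It has degree at most $m^2$, with $Q(0)=1$ and $Q(t_0^2)=0$. By (4.1), $|Q|\le e$ on $[0,s^2]$. Markov's inequality gives $|Q'|\le2em^4/s^2$ there. So either $t_0>s$ or $1\le2em^4t_0^2/s^2$. In both cases $t_0\ge s/(\sqrt{2e}\,m^2)$, and therefore

$$d_{H_k}\bigl((A+F)_{[k]}\bigr)\ge\frac{\tau}{10m^{7/2}}\qquad(1\le k\le m).\tag{4.2}$$

*Reducing the rank.* The logarithm of the objective has zero gradient at $F$. Padding the inverses with zeros, this reads

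$$F=s^2\pi_H\Bigl(\sum_{k=1}^m\bigl((A+F)_{[k]}\bigr)^{-T}\Bigr).$$

Since $\|F\|\le\tau/2$, at most $\mu_k$ singular values of $(A+F)_{[k]}$ are below $\frac32m^3\tau$. Truncating each SVD writes the sum as $X+Y$, where

$$\operatorname{rank}X\le\sum_k\mu_k,\qquad\|Y\|\le\frac{2}{3m^2\tau}.$$

Set $E=s^2\pi_H(X)$. Its blocks satisfy the rank bound. Each block row of $\pi_H(Y)$ has norm at most $\|Y\|$, so

$$\|E-F\|\le s^2\sqrt m\,\|Y\|\le\frac{\tau}{24m^{7/2}}.$$

Thus $\|E\|\le\tau$. Since $E-F\in\mathcal M_H$, (4.2) shows that Corollary 3.3 applies to $A+E$ with $\delta=\tau/(20m^{7/2})$. $\square$

This completes the proof of (1.2) and (1.3). It also shows that the exponent in Theorem 3.2 is optimal for every pattern. Indeed, applying the construction to the first matrix of Theorem 2.1 gives a matrix $B$ with $\|B\|\le2$, $d_H(B)\ge\hat\tau/(20n_t^{7/2})$, and $\|B^{-1}\|\ge\hat\tau^{-\nu}$.

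### 4.2. Random modifications

Theorem 4.1 is an existence result that uses the whole matrix. The same exponents can be reached by drawing $E$ at random before the factorization begins.

Sankar, Spielman, and Teng [14] analyzed dense Gaussian perturbations, which correspond to depth one. For other patterns, bounds on the smallest singular value are known for dense, well-connected variance profiles [3, 11], for general profiles when $A$ is a multiple of the identity [16], and for patterns drawn at random after $A$ is fixed [15]. Chenakkod et al. [2] reduce the storage by using a dense perturbation with dependent entries. For one fixed $A$ and generic entries, the orders of the minors as $\tau\to0$ are described by the theory of mixed polynomial matrices [10]. The next bound holds at each $\hat\tau$, for every $A$ and every pattern.

The proof compares a polynomial with its derivatives, in the spirit of strong anticoncentration [7].

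**Theorem 4.2.** *Fix a pattern $H$, a matrix $A\ne0$, and $\hat\tau,\eta\in(0,1)$. Let the entries of $E$ in the blocks of $H$ be independent and uniform on $[-\tau/n,\tau/n]$, and let the other entries be zero. Then $E$ is admissible. With probability at least $1-\eta$, the matrix $\widetilde A=A+E$ satisfies (3.4) with*

$$M=48\,n^8/(\eta\hat\tau).$$

*Proof.* Scale so that $\|A\|=1$. Clearly $\|E\|\le\|E\|_F\le\tau$. Put $\varepsilon=\eta\tau/n^5$.

Fix $k$, and regard $f=\det(A+E)_{[k]}$ as a polynomial in the random entries. It is affine in each entry, has degree at most $n$, and is almost surely nonzero. For a set $S$ of entries, let $\partial_Sf$ be the mixed derivative at $E$. Let $g_l=\max_{|S|=l}|\partial_Sf|$, where an empty maximum is zero.

Fix $l$ and an entry $\xi$, and condition on the other entries. Choose a set $S$ of $l$ other entries that maximizes $|\partial_\xi\partial_Sf|$. This choice does not depend on the value of $\xi$. Then $\partial_Sf=a+b\xi$ with $a$ and $b=\partial_\xi\partial_Sf$ fixed, and

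$$\Pr\bigl(|a+b\xi|<\varepsilon|b|\bigr)\le\varepsilon n/\tau.$$

If $g_l<\varepsilon g_{l+1}$, this event occurs for any $\xi$ in a set that attains $g_{l+1}$.

There are at most $n^4$ triples $(k,l,\xi)$ with $0\le l<n$. By a union bound, with probability at least $1-\eta$ we have $g_l\le\varepsilon^{-l}|f(E)|$ for all $k$ and $l$.

On this event, take $D\in\mathcal M_{H_k}$, and let $\sigma\le n^2\|D\|$ be the sum of the absolute values of its entries. Taylor expansion gives

$$|f(E+D)-f(E)|\le\sum_{l\ge1}g_l\frac{\sigma^l}{l!}\le|f(E)|\bigl(e^{\sigma/\varepsilon}-1\bigr).$$

The right side is less than $|f(E)|$ when $\sigma\le\varepsilon/2$. So Corollary 3.3 applies with $\delta=\varepsilon/(2n^2)=\eta\tau/(2n^7)$. $\square$

With blocks of size one, Theorems 2.1 and 4.2 identify the worst-case exponent for uniform random perturbations on any prescribed zero pattern that contains the diagonal.

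## 5. Modifying Off-Diagonal Blocks

By Theorem 2.1, a growth exponent below $n_t-1$ is possible only if off-diagonal blocks may be modified.

Consider first the band $|i-j|\le w$, with any block sizes. The sets $C_l=\{1,\dots,1+(l-1)(w+1)\}$ form a chain. Conversely, split the indices into consecutive runs of length $w+1$, the last possibly shorter. In any chain, $N(C_l)$ contains each run that $C_l$ meets, so $C_{l+1}$ must meet a new run. Hence

$$\nu_k=\lceil k/(w+1)\rceil.$$

### 5.1. The number of modifiable blocks

Scattered patterns can do much better than bands. The next theorem determines the tradeoff up to a logarithm. Its second part uses the standard random construction of expanders.

**Theorem 5.1.** *Suppose that all blocks have the same size, and let $h\ge1$ be an integer.*

1. *Every pattern with $\gamma\le2h$ has $|H|\ge\frac19(n_t-1)^{1+1/h}$.*
2. *Some pattern with $|H|\le66\,n_t^{1+1/h}\ln n_t$ has $\nu_k\le2h-1$ for all $k$.*

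*Proof.* Since the sizes are equal, chains can be defined by cardinalities. For a set $Z$ of block rows, let $N'(Z)$ be the set of block columns that it meets in the pattern under consideration.

For the first part, work in $H_m$ with $m=n_t-1$, and let $d=|H_m|/m\ge1$. Suppose that $d<m^{1/h}/9$. The integer $D=\lfloor2d\rfloor+1$ then satisfies $3\le D\le3d$ and $D^h\le m/3$. Call a row or column *light* if it has fewer than $D$ positions. More than half of the rows, and more than half of the columns, are light.

Choose nested sets $C_1,\dots,C_h$ of light columns with $|C_l|=D^{l-1}$. Then $|N(C_l)|<D^l$. More than $m/6\ge D^{h-1}$ light rows lie outside $N(C_h)$. From these, choose nested sets $Z_1,\dots,Z_h$ with $|Z_l|=D^{l-1}$, and put $Z_0=\emptyset$. Then $|N'(Z_l)|<D^l$.

For $0\le l\le h$, let $C_{2h+1-l}$ be the complement of $N'(Z_l)$. Since $Z_h$ avoids $N(C_h)$, we have $C_h\subseteq C_{h+1}$. Also $|C_{h+1}|>m-D^h>|N(C_h)|$. Finally, $N(C_{2h+1-l})$ avoids $Z_l$, so

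$$|N(C_{2h+1-l})|\le m-D^{l-1}<|C_{2h+2-l}|\qquad(1\le l\le h).$$

This is a chain of length $2h+1$, which contradicts $\gamma\le2h$.

For the second part, let $m=n_t$ and $p_k=\min(1,16k^{1/h-1}\ln m)$. Include the diagonal, and include each other position $(i,j)$ independently with probability $p_{\max(i,j)}$. The expected number of off-diagonal positions is at most $32m^{1+1/h}\ln m$. So the size bound holds with probability at least $1/2$.

Fix $k$, and put $g=k^{1/h}$ and $a=\lceil k/(2g)\rceil$. Each position in the leading $k\times k$ blocks is present with probability at least $p_k$. We require two properties of $H_k$.

- (i) Every set of $c$ columns meets at least $\min(gc,k/2)$ rows, and the same holds with rows and columns exchanged.
- (ii) Every rectangle of $a$ rows and $a$ columns contains a position.

Both hold if $p_k=1$. Otherwise, for a given $c\ge1$, there are at most $m^c(m+1)^{gc}\le m^{3gc}$ ways to choose $c$ columns and fewer than $\min(gc,k/2)$ rows. The chosen rows contain all neighbors of the chosen columns with probability at most $e^{-p_kck/2}=m^{-8gc}$. Property (ii) fails with probability at most $m^{2a}e^{-p_ka^2}\le m^{-6}$.

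Summing over $c$, $k$, and both orientations bounds the failure probability by $2m^{-3}+m^{-5}<1/2$. So some pattern satisfies the size bound, together with (i) and (ii) for every $k$.

Suppose that $H_k$ has a chain of length $2h$. Applying (i) repeatedly gives

$$|C_h|\ge\min(g^{h-1},k/2)\ge k/(2g).$$

For $l<2h$, let $Z_l$ be the complement of $N(C_l)$. It is nonempty, and $N'(Z_l)$ avoids $C_l$. Hence, for $2\le l<2h$,

$$|Z_{l-1}|>k-|C_l|\ge|N'(Z_l)|\ge\min(g|Z_l|,k/2).$$

Descending from $l=2h-1$ gives $|Z_h|\ge k/(2g)$. But $Z_h\times C_h$ contains no position, which contradicts (ii). $\square$

In particular, with equal block sizes, a growth exponent of two already requires a constant fraction of all blocks to be modifiable.

### 5.2. Discussion

Table 1 collects the exponents of $1/\hat\tau$. In the block-diagonal case with block size $n_b$, the optimal exponents are smaller than those in the upper bounds of [9] by a factor of $n_b$.

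*Table 1. Exponents of $1/\hat\tau$ in the worst case.*

| Modifications | Growth | Condition number |
|---|---|---|
| BEAM's rule, upper bounds of [9] | $n-b_{n_t}$ | $n$ |
| Best block-diagonal rule | $n_t-1$ | $n_t$ |
| Best rule in a band of half-width $w$ | $\lceil(n_t-1)/(w+1)\rceil$ | $\lceil n_t/(w+1)\rceil$ |
| Best rule in the pattern of Theorem 5.1 (equal blocks) | at most $2h-1$ | at most $2h-1$ |

The upper and lower bounds in (1.2) and (1.3) differ by a polynomial in $n_t$ in the base, which we have not optimized. For blocks of size one and the diagonal pattern, (1.1) already has the optimal exponent and a better constant. For larger blocks, the exponent soon dominates. For example, with $n_t=1000$ and $\hat\tau=10^{-8}$, Theorem 4.1 improves on (1.1) for every $n_b\ge4$.

Cost is a separate matter. We give no efficient algorithm for the modification of Theorem 4.1. The random modification is cheap to generate, but it almost surely has full rank, so BEAM's low-rank Woodbury correction would not be economical for it.

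## 6. Conclusions

The best worst-case exponents for growth and conditioning under additive modifications are the depths of the pattern and its leading subpatterns. Permutation matrices force the growth exponent, and random modifications attain it. For block-diagonal modifications, a change of rule lowers the exponent $n$ in (1.1) to $n_t$. No rule can lower the growth exponent below $n_t-1$, the value that the Zielke matrix exhibits for BEAM. Any further improvement in the exponent requires modifying off-diagonal blocks. The best base in (1.2), and an efficient low-rank rule with the optimal exponent, remain open.
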